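# The exact minimax bias of relative error regression with censored functional data and inflated times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative error regression is recommended for its resistance to large outliers. We determine how much of this resistance an estimator can have when the response is right censored and the covariate is functional. Censoring is independent of the covariate and the lifetime. The lifetime lies between one and an unknown bound, which the censoring time exceeds with probability at least $\gamma>0$. A randomly selected proportion $\varepsilon<1$ of the recorded times is multiplied by arbitrary factors of at least one, and the censoring indicators are kept. Put $R=1+\{(1-\varepsilon)^{-2}-1\}/\gamma$. Under Hölder and small ball conditions, the minimax asymptotic bias at a point, on the logarithmic scale, is exactly $\frac12\log R$. Among estimators that are consistent without outliers, it is exactly $\log\{(1-\varepsilon)R\}$. We also obtain the whole trade-off between these two values. The bounds are attained with a remainder of the order that Mechab et al. (2019) gave for uncontaminated data. By contrast, an estimator that ignores the covariates of censored observations, and is consistent without outliers for every $\gamma$, has infinite maximal bias whenever $\varepsilon>0$ and $\gamma<1$.

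**Keywords:** Censoring · Functional data analysis · Minimax bias · Outliers · Relative error regression.

**Mathematics Subject Classification:** Primary 62G35, 62G08 · Secondary 62N02, 62R10.

## 1. Introduction

Nonparametric functional regression predicts a scalar response $Y$ from a covariate $X$ in a semi-metric space (Ferraty and Vieu, 2006). For a positive response, the mean squared relative error is an alternative to least squares. Its minimizer is a ratio of two conditional inverse moments (Park and Stefanski, 1998), to which a very large response contributes almost nothing. Demongeot et al. (2016) studied the corresponding kernel estimator for functional covariates.

Mechab et al. (2019) extended this estimator to censored responses by means of Kaplan–Meier weights, and gave its almost complete rate of convergence. In their simulation, its mean squared error moves only from 0.122 to 0.126 when the number of outliers in a sample of 100 grows from 5 to 50. Related rates appear in Fetitah et al. (2020) and, with left truncation, in Boucetta et al. (2023). The convergence theorems in this literature concern uncontaminated data, and the evidence for robustness is numerical. For example, Bouhadjera et al. (2019) multiply a few observations by 10, 50 or 100, and Boucetta et al. (2023) plot an empirical influence function. The general theory of Reid (1981) and Deléamont and Ronchetti (2022) for censored data is based on influence functions, and so describes infinitesimal contamination.

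In this paper, we ask what can be guaranteed when a fixed proportion of the recorded times is inflated. Censoring changes the problem, because an inflated record stays at risk for too long and alters the weights of the other records. Under the independent censoring and follow-up conditions stated in Section 3, we find the smallest maximal bias exactly, at every contamination level below one. The main tool is a sharp inequality between two lifetime distributions that can produce the same inflated data. To our knowledge, neither this inequality nor any maximal bias bound for censored relative error regression was previously available.

The minimax bias criterion is due to Huber (1964). Lower bounds from overlapping contamination neighborhoods, and minimum distance rules that approach them, are classical; see Donoho and Liu (1988), He and Simpson (1993) and Horowitz and Manski (1995). Carpentier et al. (2021) study one-sided contamination of a Gaussian location model. Ma et al. (2024) show, for missing data, that the effect of contamination grows with the inverse of the observation probability. We also use the local product-limit estimator of Beran (1981), the limited translation idea of Efron and Morris (1971), and the fact that a law of censored data can be explained by independent censoring (Tsiatis, 1975).

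Section 2 describes the model and the estimators. Section 3 contains the assumptions and the results, Section 4 evaluates the bounds, and Section 5 discusses their scope. All proofs are in the appendix.

## 2. Description of the Model and Estimators

### 2.1 Relative error regression with inflated times

Let $X$ take values in a semi-metric space $(\mathcal F,d)$, fix $x\in\mathcal F$, and let $B(x,h)$ be the open ball of center $x$ and radius $h$. We estimate

$$r(x)=\frac{g_1(x)}{g_2(x)},\qquad g_l(u)=\mathrm E[Y^{-l}\mid X=u].$$

The lifetime $Y$ is censored by a positive variable $C$. Put $T=Y\wedge C$ and $\delta=\mathrm I_{\{Y\le C\}}$. For a distribution function $G$, we write $\bar G=1-G$.

An *inflation of level* $\varepsilon\in[0,1)$ consists of a finite random factor $U\ge1$ and a Bernoulli variable $\xi$ of mean $\varepsilon$. The factor may depend on $(X,Y,C)$ in any way, while $\xi$ is independent of $(X,Y,C,U)$. To exclude ties, we suppose that $TU$ has a continuous distribution function. We observe $n$ independent copies of

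$$(X,T^*,\delta),\qquad T^*=TU^{\xi}.$$

The data are *clean* when $\varepsilon=0$. Since $U$ may equal one, level $\varepsilon$ covers all smaller levels.

The estimator of Mechab et al. (2019) is

$$\widehat r_n^{\,W}=\frac{\sum_i\delta_i\,\bar G_n(T_i^*-)^{-1}(T_i^*)^{-1}K(d(x,X_i)/h)}{\sum_i\delta_i\,\bar G_n(T_i^*-)^{-1}(T_i^*)^{-2}K(d(x,X_i)/h)}.\tag{1}$$

Here $h=h_n$ is deterministic, and $K$ is supported by $[0,1)$, where it lies between two positive constants. The function $\bar G_n$ is the Kaplan–Meier estimator of the censoring survival function, computed from the whole sample. We take its left limit because it vanishes at the largest observation.

### 2.2 Estimators based on the local sample

A *pair* $(F,G)$ consists of two nondecreasing right-continuous functions from $[0,\infty)$ to $[0,1]$ that vanish at zero and have no common jump. Their total masses may be less than one. The sub-distribution functions of the pair are

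$$H_1(t)=\int_{(0,t]}\bar G\,\mathrm dF,\qquad H_0(t)=\int_{(0,t]}\bar F\,\mathrm dG,$$

and they satisfy $H_0+H_1=1-\bar F\bar G$. If $F$ vanishes on $[0,1)$ and is not identically zero, put

$$m_l(F)=\int t^{-l}\,\mathrm dF(t)=\int_1^\infty F(t)\,l\,t^{-l-1}\,\mathrm dt,\qquad \varrho(F)=\frac{m_1(F)}{m_2(F)}.\tag{2}$$

Let $N$ be the number of covariates in $B(x,h)$. Order the corresponding times as $T^*_{(1)}<\dots<T^*_{(N)}$, with indicators $\delta_{(i)}$, and set

$$\widehat O_j(t)=\frac1N\sum_{i=1}^N\mathrm I_{\{T^*_{(i)}\le t,\ \delta_{(i)}=j\}},\qquad j=0,1.$$

Define $\widehat F$ by

$$1-\widehat F(t)=\prod_{T^*_{(i)}\le t}\Big(1-\frac{\delta_{(i)}}{N-i+1}\Big),$$

and define $\widehat G$ in the same way with $1-\delta_{(i)}$. The pair $(\widehat F,\widehat G)$ has sub-distribution functions $\widehat O_1$ and $\widehat O_0$. Our first estimator is

$$\widehat r_n^{\,L}=\varrho(\widehat F).$$

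It is (1) with a uniform kernel and with censoring weights computed inside the ball.

The second estimator uses $\varepsilon$ and a follow-up level $\gamma\in(0,1]$. Let $\Delta_n=\sqrt{\log(n)/N}$. Let $\mathcal S_n$ be the set of continuous pairs $(F,G)$ with $F(1)=0$, $F\not\equiv0$ and $\bar G\ge\gamma$ for which there are continuous nondecreasing functions $A_0,A_1$ satisfying

$$0\le A_j\le H_j,\qquad \big\|(1-\varepsilon)H_j+\varepsilon A_j-\widehat O_j\big\|_\infty<\Delta_n,\qquad j=0,1.\tag{3}$$

Let $r^-$ and $r^+$ be the infimum and the supremum of $\varrho(F)$ over $\mathcal S_n$, and put

$$\widehat r_n^{\,M}=\sqrt{r^-r^+}.$$

Each condition (3) is open in the recorded times, so $r^-$ and $r^+$ are semicontinuous in these times and are measurable. An estimator that is undefined or infinite is set equal to one.

Finally, for $b\in[0,\infty]$, let

$$\widehat r_n^{\,(b)}=\operatorname{median}\big\{e^{-b}\,\widehat r_n^{\,L},\ \widehat r_n^{\,M},\ e^{b}\,\widehat r_n^{\,L}\big\}.$$

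Thus $\widehat r_n^{\,(0)}=\widehat r_n^{\,L}$ and $\widehat r_n^{\,(\infty)}=\widehat r_n^{\,M}$.

## 3. Assumptions and Main Results

### 3.1 The exact minimax bias

Fix a probability measure $\mu$ on $\mathcal F$ such that $\phi(h)=\mu(B(x,h))$ is positive for $h>0$ and tends to zero with $h$. Let $\mathcal P_\gamma$ be the class of laws of $(X,Y,C)$, called *models*, that satisfy the following assumptions.

**(H1)** The law of $X$ has a density with respect to $\mu$ that lies between two positive constants.

**(H2)** For $l=1,2$, there are $c,k_l>0$ such that $|g_l(u)-g_l(v)|\le c\,d(u,v)^{k_l}$ for $u,v$ in a neighborhood of $x$.

**(H3)** The variable $C$ is independent of $(X,Y)$, and $Y$ and $C$ have continuous distribution functions. There is a finite $\tau$ such that $1\le Y\le\tau$ and $\mathrm P(C>\tau)\ge\gamma$.

The bandwidth is assumed to satisfy:

**(H4)** $h\to0$ and $\log(n)/(n\phi(h))\to0$.

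**Remark 1** These are the conditions of Mechab et al. (2019), with the follow-up probability made explicit. The bound $Y\ge1$ corresponds to their requirement that one constant bound all conditional inverse moments of order at least two. The bound $\tau$ and the constants in (H1) and (H2) may vary with the model. The case $\gamma=1$ is that of uncensored data.

Let $\widehat r=(\widehat r_n)$ be any sequence of positive estimators. Its asymptotic bias, under a given model and inflation, is

$$\beta(\widehat r)=\inf\big\{a\ge0:\ \mathrm P(|\log\{\widehat r_n/r(x)\}|>a)\to0\big\}.$$

Its *maximal bias* $\mathcal B(\widehat r;\varepsilon,\gamma)$ is the supremum of $\beta(\widehat r)$ over $\mathcal P_\gamma$ and over all inflations of level $\varepsilon$. In particular, $\mathcal B(\widehat r;0,\gamma)=0$ means that $\widehat r$ is consistent on clean data from every model in $\mathcal P_\gamma$. Throughout, we write

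$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad R=R(\varepsilon,\gamma)=1+\frac{(1-\varepsilon)^{-2}-1}{\gamma}=1+\frac{\eta(2+\eta)}{\gamma}.$$

**Theorem 3.1** Let $0\le\varepsilon<1$, $0<\gamma\le1$ and $b\in[0,\infty]$. Then

$$\min\big\{\mathcal B(\widehat r;\varepsilon,\gamma):\ \mathcal B(\widehat r;0,\gamma)\le b\big\}=\max\Big\{\tfrac12\log R,\ \log\{(1-\varepsilon)R\}-b\Big\}.\tag{4}$$

Under (H4), the minimum is attained by $\widehat r^{\,(b)}$.

The upper bound holds with a rate. We write $V_n\le a+O_{a.co.}(v_n)$ if $\sum_n\mathrm P(V_n>a+cv_n)<\infty$ for some constant $c$.

**Theorem 3.2** Assume (H1)–(H4), consider any inflation of level $\varepsilon<1$, and put

$$v_n=h^{k_1}+h^{k_2}+\sqrt{\frac{\log(n)}{n\phi(h)}}.$$

Then

$$\big|\log\{\widehat r_n^{\,L}/r(x)\}\big|\le\log\{(1-\varepsilon)R\}+O_{a.co.}(v_n),\tag{5}$$

$$\big|\log\{\widehat r_n^{\,M}/r(x)\}\big|\le\tfrac12\log R+O_{a.co.}(v_n).\tag{6}$$

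For $\varepsilon=0$, inequality (5) gives the rate in Theorem 3.1 of Mechab et al. (2019). The estimator $\widehat r^{\,L}$ uses neither $\varepsilon$ nor $\gamma$. It is therefore optimal among consistent estimators for all values of these parameters at once.

**Corollary 3.3** If $\gamma=1$, then $\widehat r^{\,L}$ is minimax under (H4), with maximal bias $-\log(1-\varepsilon)$. If $\gamma<1$ and $\varepsilon>0$, no minimax estimator is consistent on all clean models in $\mathcal P_\gamma$. More precisely, every minimax estimator satisfies

$$\mathcal B(\widehat r;0,\gamma)\ge\frac12\log\Big\{1+\varepsilon(2-\varepsilon)\frac{1-\gamma}{\gamma}\Big\},$$

and some minimax estimator attains equality.

The lower bound in (4) comes from the following example.

**Lemma 3.4** Let $0<\varepsilon<1$ and $R'<R$. There are models $P_0,P_1,P_2\in\mathcal P_\gamma$, whose values $r_0,r_1,r_2$ of $r(x)$ satisfy

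$$r_1/r_2>R',\qquad r_1/r_0>(1-\varepsilon)R',$$

such that suitable inflations of $P_1$ and $P_2$ of level $\varepsilon$ both give exactly the law of the clean data under $P_0$.

The upper bounds rest on two deterministic inequalities. Consider pairs $(F,G)$ and $(F',G')$, with sub-distribution functions $H_j$ and $H_j'$, such that no jump of $F$ or $F'$ is a jump of $G$ or $G'$. For $D\ge0$, we say that $(F',G')$ is *$(\lambda,D)$-dominated* by $(F,G)$ if there are nondecreasing right-continuous functions $A_j$, with $0\le A_j\le H_j$, such that

$$H_j'(I)\le\lambda\{H_j(I)+\eta A_j(I)\}+D,\qquad j=0,1,\tag{7}$$

for every bounded interval $I\subset(0,\infty)$. Here functions are identified with their Stieltjes measures. In particular,

$$H_j'(t)\le\lambda(1+\eta)H_j(t)+D.\tag{8}$$

**Lemma 3.5** If $(F',G')$ is $(\lambda,D)$-dominated by $(F,G)$ with $0<\lambda\le1$, then for all $t\ge0$,

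$$\bar G'(t)\{F'(t)-\lambda F(t)\}\le\lambda\eta F(t)+3D.$$

**Lemma 3.6** Suppose that $(F',G')$ is $(\lambda,D)$-dominated by $(F,G)$, and that $(F,G)$ is $(\lambda',D)$-dominated by $(F',G')$. Assume one of the following:

- (i) $\lambda=\lambda'=1$, $\bar G\ge\gamma$ and $\bar G'\ge\gamma$;
- (ii) $\lambda=1-\varepsilon$, $\lambda'=1$ and $\bar G\ge\gamma$;
- (iii) $\lambda=1$, $\lambda'=1-\varepsilon$ and $\bar G'\ge\gamma$.

Then there is a constant $c$, depending only on $\varepsilon$ and $\gamma$, such that for all $s,t\ge0$,

$$F'(t)F(s)\le\lambda\lambda'R\,F(t)F'(s)+cD.\tag{9}$$

**Remark 2** For $D=0$, Lemma 3.6 says that $F'/F$ varies by a factor of at most $\lambda\lambda'R$ over the whole time axis. In case (i), two applications of Lemma 3.5 would give the factor $(1+\eta/\gamma)^2$, which has order $\gamma^{-2}$ for small $\gamma$. The sharp factor has order $\gamma^{-1}$, because the ratio cannot reach both of its extremes for the same two pairs.

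### 3.2 Estimators that ignore the covariates of censored observations

The *reduced record* is $(X,T^*,\delta)$ with $X$ deleted when $\delta=0$. The estimator (1) depends only on the reduced records. So does any procedure that attaches global censoring weights to the uncensored observations and then works with these observations alone.

**Theorem 3.7** Let $0<\varepsilon<1$, and let $P\in\mathcal P_\gamma$ satisfy $P(\delta=0)>0$. Suppose that the conditional distribution function of $Y$ has a version, supported by $[1,\tau]$, such that

$$\sup_t|F(t\mid u)-F(t\mid v)|\le c\,d(u,v)^k$$

near $x$, for some $c,k>0$. Then, for every $L>0$, there are an inflation of $P$ of level $\varepsilon$, a number $\gamma'>0$ and a model $P'\in\mathcal P_{\gamma'}$ with the following properties:

- the reduced record has the same law under the inflation of $P$ as under clean data from $P'$;
- the relative error regression of $P'$ at $x$ exceeds $L$.

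Consequently, if $\widehat r$ depends only on the reduced records and $\mathcal B(\widehat r;0,\gamma')=0$ for all $\gamma'>0$, then $\mathcal B(\widehat r;\varepsilon,\gamma)=\infty$ for all $0<\varepsilon<1$ and $\gamma<1$.

**Remark 3** The conclusion applies to (1) under (H4), since Mechab et al. (2019) establish its consistency on clean data. Only consistency in probability is needed, and this also follows from the uniform consistency of the Kaplan–Meier estimator up to the largest observation (Wang, 1987). The theorem does not cover estimators whose weights are capped at a fixed level, as these are not consistent for every $\gamma'$.

## 4. Numerical Illustration

Table 1 gives the factor by which an estimate can differ asymptotically from $r(x)$ in the worst case. The entries are computed from (4) and involve no simulation.

**Table 1.** Smallest worst-case factor among all estimators, $\sqrt R$, and, in parentheses, among consistent estimators, $(1-\varepsilon)R$.

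| | $\gamma=1$ | $\gamma=0.5$ | $\gamma=0.1$ |
|---|---|---|---|
| $\varepsilon=0.05$ | 1.05 (1.05) | 1.10 (1.16) | 1.44 (1.98) |
| $\varepsilon=0.20$ | 1.25 (1.25) | 1.46 (1.70) | 2.57 (5.30) |
| $\varepsilon=0.50$ | 2.00 (2.00) | 2.65 (3.50) | 5.57 (15.50) |

As $\varepsilon\to0$ with $\gamma$ fixed, the two logarithmic biases are equivalent to $\varepsilon/\gamma$ and $\varepsilon(2-\gamma)/\gamma$. Short follow-up thus magnifies the contamination, and requiring consistency can nearly double its effect. Both values remain finite when most of the records are inflated.

## 5. Concluding Remarks

The rate of Mechab et al. (2019) extends to randomly inflated times, with the additional term $\log\{(1-\varepsilon)R\}$. No consistent estimator can reduce this term, and no estimator at all can reduce it below $\frac12\log R$. A consistent estimator attains the first bound when the censoring weights are computed from the same neighborhood as the regression.

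These are worst-case statements, and they do not contradict favorable simulations with particular outliers. The models in Lemma 3.4 have a wide range of lifetimes and an uninformative covariate. We have not determined the constants for a prescribed range of lifetimes. Our results also require that the records be selected at random, that their indicators be kept, and that their times only increase. The estimator $\widehat r^{\,M}$ serves to show that the bound is exact, and we do not study its computation.

## Appendix

**Proof of Lemma 3.4.** Choose $\kappa\in(\gamma,1)$ such that $R(\varepsilon,\kappa)>R'$. If $\gamma=1$, take $\kappa=1$. For large $L$, put $p=L^{-5/2}$ and $q=L^{-1}$, and consider the intervals

$$I_k=\Big(1+\frac{k-1}{L},\,1+\frac kL\Big]\quad(k=1,2,3),$$

$$I_4=(L,L+1],\qquad I_5=(L^3,L^3+1],\qquad I_6=(L^3+1,L^3+2].$$

We define three laws of $(T,\delta)$. In each of them, $T$ is uniform within every interval, and $\delta=0$ exactly on $I_2\cup I_5$. The probabilities of the first five intervals are given below, and $I_6$ receives the remaining mass.

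| | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ |
|---|---|---|---|---|---|
| $P_1$ | $p$ | $1-\kappa$ | $0$ | $q$ | $0$ |
| $P_0$ | $(1-\varepsilon)p$ | $(1-\varepsilon)(1-\kappa)$ | $\varepsilon p$ | $(1-\varepsilon)q$ | $\varepsilon(1-\kappa)$ |
| $P_2$ | $p$ | $(1-\varepsilon)(1-\kappa)$ | $\eta p$ | $(1-\varepsilon)q$ | $\varepsilon(1-\kappa)$ |

Each law arises from independent censoring. To see this, let $\pi_k$ be the probability of $I_k$. Across $I_k$, let $\bar F$ (if $\delta=1$ there) or $\bar G$ (if $\delta=0$ there) decrease linearly, being multiplied in total by $1-\pi_k/\sum_{i\ge k}\pi_i$. Keep the functions constant otherwise up to $\tau=L^3+2$, and spread the remaining mass of $G$ uniformly on $(\tau,\tau+1)$. Then $\bar F\bar G$ is the required survival function of $T$. Take $X\sim\mu$ independent of $(Y,C)$.

As $L\to\infty$, we have $\bar G(\tau)\to\kappa$ in all three models, and $\bar G(\tau)=1$ if $\kappa=1$. Hence the models belong to $\mathcal P_\gamma$ for large $L$.

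Under $P_1$, move the selected times from $I_1$ to $I_3$, from $I_2$ to $I_5$, and from $I_4$ to $I_6$. Under $P_2$, move the selected times from $I_1\cup I_3$ to $I_6$. Each new time is uniform on its interval, and all other times are unchanged. Both operations increase the times and keep the indicators. Since $(1-\varepsilon)\eta=\varepsilon$, both give the clean law under $P_0$.

It remains to compute the regressions. Put $y=1-(1-\varepsilon)(1-\kappa)=(\kappa+\eta)/(1+\eta)$. On $I_3\cup I_4$, the value of $\bar G$ tends to $\kappa$ under $P_1$, and to $y$ under $P_0$ and $P_2$. The $F$-mass of an uncensored interval is its probability divided by the value of $\bar G$ there. For $P_1,P_0,P_2$, in this order, we obtain

$$F(I_1\cup I_3)\sim p,\qquad(1-\varepsilon)p(1+\eta/y),\qquad p(1+\eta/y),$$

$$F(I_4)\sim q/\kappa,\qquad(1-\varepsilon)q/y,\qquad(1-\varepsilon)q/y.$$

The contribution of $I_4$ to $g_1$ has order $L^{-2}$, and the other intervals contribute $O(L^{-5/2})$. The contribution of $I_1\cup I_3$ to $g_2$ has order $L^{-5/2}$, and the other intervals contribute $O(L^{-3})$. Therefore

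$$r_1\sim\frac{\sqrt L}{\kappa},\qquad r_0\sim\frac{\sqrt L}{y+\eta},\qquad r_2\sim\frac{(1-\varepsilon)\sqrt L}{y+\eta}.$$

Since $(y+\eta)/\kappa=(1-\varepsilon)R(\varepsilon,\kappa)$, both inequalities hold for large $L$. ∎

**Proof of Lemma 3.5.** Define

$$Z=\bar G'(F'-\lambda F)-\lambda\eta(F-H_1+A_1).$$

Since $0\le A_1\le H_1\le F$, we have $0\le F-H_1+A_1\le F$. It is therefore enough to prove that $Z\le3D$.

The identity $H_0'+H_1'=1-\bar F'\bar G'$ gives

$$\bar G'(F'-\lambda F)=H_0'+H_1'-\lambda F-G'(1-\lambda F).$$

Bound $H_0'$ by (8), and bound $H_1'$ by (7) on $(0,t]$. Using $H_0+H_1-F=\bar FG$ and $\lambda\le1$, we get

$$Z\le\lambda(1+\eta)\bar FG-G'(1-\lambda F)+2D\le\bar F\{(1+\eta)G-G'\}+2D.$$

Together with the definition of $Z$, this shows that

$$Z(v)>2D\quad\Longrightarrow\quad F'(v)>\lambda F(v)\ \text{ and }\ G'(v)<(1+\eta)G(v).\tag{10}$$

The function $G'$ has no jump in common with $F'-\lambda F$, and $\mathrm d(F-H_1)=G\,\mathrm dF$. The product rule then yields

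$$\mathrm dZ=-(F'-\lambda F)\,\mathrm dG'+\lambda\{G'-(1+\eta)G\}\,\mathrm dF+\big(\mathrm dH_1'-\lambda\,\mathrm dH_1-\lambda\eta\,\mathrm dA_1\big).\tag{11}$$

Suppose that $Z(t)>2D$. As $Z(0)=0$, we may define $u=\sup\{v\le t:Z(v)\le2D\}$. If $Z(u)\le2D$, let $I=(u,t]$. Otherwise $u>0$ and $Z(u-)\le2D$, and we let $I=[u,t]$. In both cases $Z>2D$ on $I$, and

$$Z(t)\le2D+\int_I\mathrm dZ.$$

By (10), the first two terms of (11) have nonpositive integrals over $I$. By (7), the integral of the last term is at most $D$. Hence $Z(t)\le3D$. ∎

**Proof of Lemma 3.6.** The hypotheses and the conclusion are unchanged if we exchange the two pairs and, at the same time, $s$ and $t$. We may thus assume that $t\le s$. Write $a\preceq a'$ when $a\le a'+cD$ for a constant $c$ depending only on $\varepsilon$ and $\gamma$. Put

$$\Lambda=\lambda\lambda',\qquad y=\bar G'(t),\qquad y_0=\frac{\gamma+\eta}{1+\eta}\ge\gamma.$$

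Direct calculation gives

$$R=\Big(1+\frac{\eta}{y_0}\Big)\Big(1+\frac\eta\gamma\Big)=\frac{(1+\eta)(y_0+\eta)}{\gamma}.\tag{12}$$

By Lemma 3.5,

$$yF'(t)\preceq\lambda(y+\eta)F(t).\tag{13}$$

*Case 1: $\bar G(s)<\gamma$.* This can occur only under (iii). Then $\lambda'(1+\eta)=1$, so (8), with the pairs exchanged, gives $H_j\le H_j'+D$. It follows that

$$\gamma\bar F(s)\ge\bar F(s)\bar G(s)\ge\bar F'(s)\bar G'(s)-2D\ge\gamma\bar F'(s)-2D.$$

Thus $F(s)\preceq F'(s)$. Since $y\ge\gamma$, inequality (13) gives $F'(t)\preceq(1+\eta/\gamma)F(t)$. We multiply these two bounds, and obtain (9) because

$$1+\eta/\gamma\le(y_0+\eta)/\gamma=(1-\varepsilon)R=\Lambda R.$$

*Case 2: $\bar G(s)\ge\gamma$ and $y\ge y_0$.* From (13), and from Lemma 3.5 with the pairs exchanged,

$$F'(t)\preceq\lambda(1+\eta/y_0)F(t),\qquad F(s)\preceq\lambda'(1+\eta/\gamma)F'(s).$$

Their product gives (9), by the first identity in (12).

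*Case 3: $\bar G(s)\ge\gamma$ and $y<y_0$.* On $(t,s]$ we have $\bar G\ge\gamma$ and $\bar G'\le y$. Using (8) once in each direction,

$$\begin{aligned}
\gamma\{F(s)-F(t)\}&\le H_1(s)-H_1(t)\\
&\preceq\lambda'(1+\eta)\big[H_1'(t)+y\{F'(s)-F'(t)\}\big]-H_1(t)\\
&\preceq\{\Lambda(1+\eta)^2-1\}H_1(t)+\lambda'(1+\eta)\,y\,\{F'(s)-F'(t)\}.
\end{aligned}$$

The coefficient of $H_1(t)$ is nonnegative, and $H_1\le F$. Moreover,

$$1+\frac{\Lambda(1+\eta)^2-1}{\gamma}=\Lambda R-(1-\Lambda)\Big(\frac1\gamma-1\Big)\le\Lambda R.$$

Consequently,

$$F(s)\preceq\Lambda R\,F(t)+\frac{\lambda'(1+\eta)}{\gamma}\,y\,\{F'(s)-F'(t)\}.$$

Multiply by $F'(t)$ and apply (13) to the last term. This gives

$$F'(t)F(s)\preceq\Lambda R\,F(t)F'(t)+\Lambda\,\frac{(1+\eta)(y+\eta)}{\gamma}\,F(t)\{F'(s)-F'(t)\}.$$

Since $y<y_0$, the second identity in (12) shows that the right-hand side is at most $\Lambda R\,F(t)F'(s)$. ∎

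**Proof of Theorem 3.2.**

*Step 1: the local law.* Let $F_h(t)=\mathrm P(Y\le t\mid X\in B(x,h))$ and $G_\tau(t)=\mathrm P(C\le t\wedge\tau)$. The pair $(F_h,G_\tau)$ is continuous, with $F_h(1)=0$ and $\bar G_\tau\ge\gamma$. Its sub-distribution functions $H_j$ are those of $(T,\delta)$ given $X\in B(x,h)$. By (H2),

$$m_l(F_h)=g_l(x)+O(h^{k_l}),\qquad l=1,2,\tag{14}$$

and $g_l(x)\ge\tau^{-l}>0$.

Put $A_j(t)=\mathrm P(TU\le t,\ \delta=j\mid X\in B(x,h))$. These functions are continuous, and $A_j\le H_j$ because $U\ge1$. Given $N$, the records in the ball are independent, with sub-distribution functions

$$O_j=(1-\varepsilon)H_j+\varepsilon A_j.$$

The inequality of Massart (1990) states that an empirical distribution function based on $N$ independent, identically distributed observations deviates from its mean by at least $\Delta$, in the supremum norm, with probability at most $2e^{-2N\Delta^2}$. Apply it to the variable that equals $T^*$ when $\delta=j$ and $+\infty$ otherwise. The binomial bound $\mathrm P(N<\mathrm EN/2)\le e^{-\mathrm EN/8}$ and (H1) then show that, outside an event of probability at most $4n^{-2}+e^{-cn\phi(h)}$,

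$$\max_{j}\|\widehat O_j-O_j\|_\infty<\Delta_n\le c'\sqrt{\frac{\log(n)}{n\phi(h)}}.\tag{15}$$

These probabilities are summable by (H4). From now on we assume (15), take $n$ large, and put $D=4(1+\eta)\Delta_n$.

*Step 2: passage to the ratio.* Suppose that $F$ and $F'$ vanish on $[0,1)$ and satisfy (9), and that $m_2(F),m_2(F')\ge m>0$. Integrate (9) against the probability densities $t^{-2}$ and $2s^{-3}$ on $[1,\infty)$. By (2),

$$m_1(F')m_2(F)\le\lambda\lambda'R\,m_1(F)m_2(F')+cD.$$

Exchanging the two densities gives the same inequality with $F$ and $F'$ exchanged. Since $m_1\ge m_2$ and $\lambda\lambda'R\ge1$, we conclude that

$$\big|\log\varrho(F')-\log\varrho(F)\big|\le\log(\lambda\lambda'R)+cD/m^2.\tag{16}$$

Suppose also that $(F_h,G_\tau)$ is $(1,D)$-dominated by a pair $(F',G')$ with $F'$ vanishing on $[0,1)$. Lemma 3.5 gives $F_h\le(1+\eta/\gamma)F'+3D/\gamma$. By (2) and (14), for large $n$, both $m_2(F_h)$ and $m_2(F')$ are then at least

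$$m=\frac{g_2(x)}{2(1+\eta/\gamma)}.\tag{17}$$

*Step 3: proof of (5).* For every interval $I$, inequality (15) implies

$$\widehat O_j(I)\le(1-\varepsilon)\{H_j(I)+\eta A_j(I)\}+D,$$

$$H_j(I)\le(1+\eta)O_j(I)\le\widehat O_j(I)+\eta\widehat O_j(I)+D.$$

Hence $(\widehat F,\widehat G)$ is $(1-\varepsilon,D)$-dominated by $(F_h,G_\tau)$, and $(F_h,G_\tau)$ is $(1,D)$-dominated by $(\widehat F,\widehat G)$. The jump condition holds because the true pair is continuous and there are no ties. Also, $\widehat F$ vanishes on $[0,1)$. Lemma 3.6(ii), with (16) and (17), gives

$$\big|\log\widehat r_n^{\,L}-\log\varrho(F_h)\big|\le\log\{(1-\varepsilon)R\}+O(\Delta_n).$$

Now (14) and (15) yield (5).

*Step 4: proof of (6).* By (15), the pair $(F_h,G_\tau)$ belongs to $\mathcal S_n$. Take any two members of $\mathcal S_n$, with associated functions $H_j,A_j$ and $H_j',A_j'$. By (3), their mixtures differ by at most $2\Delta_n$ in the supremum norm. Thus, for every interval $I$,

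$$(1-\varepsilon)H_j'(I)\le(1-\varepsilon)H_j(I)+\varepsilon A_j(I)+4\Delta_n.$$

Every member of $\mathcal S_n$ is therefore $(1,D)$-dominated by every other. In particular, the lower bound (17) holds for all members. Lemma 3.6(i) and (16) give

$$\log(r^+/r^-)\le\log R+O(\Delta_n).$$

Since $\varrho(F_h)\in[r^-,r^+]$, its logarithm is within $\frac12\log R+O(\Delta_n)$ of $\log\widehat r_n^{\,M}$. We conclude again by (14) and (15). ∎

**Proof of Theorem 3.1.** The lower bound is trivial for $\varepsilon=0$, so let $\varepsilon>0$. An estimator has the same distribution, for every $n$, in the three situations of Lemma 3.4. The triangle inequality gives

$$\log(r_1/r_2)\le2\,\mathcal B(\widehat r;\varepsilon,\gamma),\qquad\log(r_1/r_0)\le\mathcal B(\widehat r;\varepsilon,\gamma)+\mathcal B(\widehat r;0,\gamma).$$

Letting $R'\uparrow R$ proves the lower bound in (4).

For the upper bound, (5) with $\varepsilon=0$ shows that $\widehat r^{\,L}$ is consistent on clean data. Hence $\mathcal B(\widehat r^{\,(b)};0,\gamma)\le b$. Let $e_L$, $e_M$ and $e_b$ be the signed logarithmic errors of $\widehat r_n^{\,L}$, $\widehat r_n^{\,M}$ and $\widehat r_n^{\,(b)}$. As $e_b$ is the median of $e_L-b$, $e_M$ and $e_L+b$, we have

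$$\min\{e_M,\,e_L+b\}\le e_b\le\max\{e_M,\,e_L-b\}.$$

Thus $|e_b|\le\max\{|e_M|,\ |e_L|-b\}$, and Theorem 3.2 completes the proof. ∎

**Proof of Corollary 3.3.** The two terms on the right-hand side of (4) are equal when

$$b=\frac12\log\{(1-\varepsilon)^2R\}=\frac12\log\Big\{1+\varepsilon(2-\varepsilon)\frac{1-\gamma}{\gamma}\Big\}.$$

For smaller $b$, the second term is strictly larger than the minimax value $\frac12\log R$. All the assertions now follow from Theorem 3.1. ∎

**Proof of Theorem 3.7.** We may take $L\ge2\tau$. Let $G$ be the distribution function of $C$ under $P$. For $\zeta>0$, put

$$w(u)=\{1-d(x,u)/\zeta\}_+,\qquad q=P(\delta=0),\qquad\pi=\mathrm E[\delta\,w(X)].$$

Then $\pi>0$, and $\pi\to0$ as $\zeta\to0$.

Move each selected censored time to a uniform point of $(\tau,2\tau)$. With probability $w(X)$, move a selected uncensored time to a uniform point of $(L,L+1)$, and otherwise leave it unchanged. Let $O_0,O_1$ be the sub-distribution functions of $(T^*,\delta)$, and put $\bar O=1-O_0-O_1$. On $[0,L]$ we have $\bar O\ge\varepsilon\pi$, and $O_0$ has no mass beyond $2\tau$.

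For $t\le L+1$, define

$$\bar G'(t)=\exp\Big(-\int_0^t\frac{\mathrm dO_0}{\bar O}\Big),\qquad\bar F'(t)=\frac{\bar O(t)}{\bar G'(t)},$$

and spread the remaining mass of $G'$ uniformly on $(L+1,L+2)$. The product rule gives

$$\mathrm dF'=\mathrm dO_1/\bar G',\qquad\bar F'\,\mathrm dG'=\mathrm dO_0,\qquad\bar F'(L+1)=0.\tag{18}$$

In particular, $\bar G'\ge\bar O\ge\varepsilon q$ on $[0,\tau]$. On $(\tau,2\tau)$, the function $\bar O$ falls from $\varepsilon(q+\pi)$ to $\varepsilon\pi$ through censored records alone. Therefore

$$\gamma':=\bar G'(L+1)=\bar G'(\tau)\,\frac{\pi}{q+\pi}\in(0,\pi/q].$$

Under $P'$, let $C$ have distribution function $G'$ and be independent of $(X,Y)$, where

$$P'(X\in\mathrm du,\ Y\in\mathrm dt)=\frac{\mathrm P(X\in\mathrm du,\ T^*\in\mathrm dt,\ \delta=1)}{\bar G'(t)}.$$

By (18), this is a probability measure whose lifetime distribution is $F'$, and it satisfies (H3) with the level $\gamma'$. Its uncensored records have the required law by construction. Its censored times have the required law by (18).

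To verify (H1) and (H2), put, for $l=0,1,2$,

$$a_l(u)=\{1-\varepsilon w(u)\}\int_1^\tau t^{-l}\,\frac{\bar G(t)}{\bar G'(t)}\,\mathrm dF(t\mid u)+\frac{\varepsilon w(u)}{\gamma'}\int_1^\tau\bar G(t)\,\mathrm dF(t\mid u)\int_L^{L+1}t^{-l}\,\mathrm dt.$$

The law of $X$ under $P'$ has density $a_0$ with respect to its law under $P$, and $(1-\varepsilon)\gamma\le a_0\le1/\gamma'$. This proves (H1). The conditional inverse moments under $P'$ are $a_l/a_0$. The integrands on $[1,\tau]$ are continuous and of bounded variation, and $w$ is Lipschitz. Integration by parts then shows that each $a_l$ is Hölder of order $\min(k,1)$ near $x$. This proves (H2).

At $u=x$, the first term of $a_l$ is at most $1/(\varepsilon q)$. The second term tends to infinity as $\zeta\to0$, because $w(x)=1$, $\bar G\ge\gamma$ on $[1,\tau]$ and $\gamma'\to0$. Hence the relative error regression of $P'$ at $x$ satisfies

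$$\frac{a_1(x)}{a_2(x)}\longrightarrow\frac{\int_L^{L+1}t^{-1}\,\mathrm dt}{\int_L^{L+1}t^{-2}\,\mathrm dt}>L.$$

A small $\zeta$ gives the required model.

Finally, an estimator that is based on the reduced records and is consistent under $P'$ converges in probability, under the inflation of $P$, to a value greater than $L$. The number $L$ is arbitrary. For every $\gamma<1$, the class $\mathcal P_\gamma$ contains a model satisfying the hypotheses, for instance one with $Y$ independent of $X$ and a positive probability of censoring. The maximal bias is therefore infinite. ∎
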